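# Offline Dynamic Pricing under Covariate Shift and Local Differential Privacy: Minimax Exponents at Every Smoothness and Privacy Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax exponent for learning a continuous pricing policy from logged data under covariate shift and local differential privacy (LDP). The result covers every Hölder smoothness $\beta>0$ and every privacy level $\varepsilon\in(0,\infty]$, and only the optimal price needs to be explored. Mun, Xu and Fan treated $\beta\le1$ without privacy. Their formula remains valid up to an explicit threshold above one and fails beyond it. With at least two covariates, an intermediate regime then appears, caused by the continuum of prices. After a second threshold, further smoothness does not help. Our upper bounds combine a privately constructed confidence set with a count of the contexts at which plausible reward functions can disagree. In one bounded range of $\beta$ above two, our policy also uses the target context distribution. The lower bounds hold for all sequentially interactive mechanisms.

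## 1 Introduction

**Data-generating Process** We work in the model of Mun, Xu and Fan [13]. There are $n$ i.i.d. records $(X_i,T_i,Y_i)$. The context $X_i\in\mathcal X=[0,1]^d$, $d\ge1$, has law $P$. An unknown logging policy sets the price $T_i\in[0,1]$, and the reward $Y_i=Y_i(T_i)\in[0,1]$ is the corresponding potential outcome. Let $\mu$ be the law of $Z_i=(X_i,T_i)$ on $\mathcal Z=[0,1]^{d+1}$, and let $f(x,t)=\mathbb E[Y(t)\mid X=x]$.

For $g:\mathbb R^{d+1}\to\mathbb R$, let $\|g\|_\beta$ be the maximum of the sup norms of its derivatives of order less than $\beta$ and the $(\beta+1-\lceil\beta\rceil)$-Hölder constants of those of order $\lceil\beta\rceil-1$.

**Assumption 1 (Smoothness).** *For some $\beta>0$ and $C_{\rm H}\ge1$, $f$ is the restriction of a member of $\mathcal H=\{g:\|g\|_\beta\le C_{\rm H}\}$.*

**Assumption 2 (Unconfoundedness).** *$Y(t)$ and $T$ are independent given $X$ for every $t$, so that $\mathbb E[Y_i\mid Z_i]=f(Z_i)$.*

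**Off-policy Learning under Covariate Shift and Local Differential Privacy** The learner receives one $\varepsilon$-private report per record, where $\varepsilon=\infty$ means no privacy. Its policy is used in a new market with context law $Q$ and the same $f$. The value of a possibly randomized policy is $V(\pi)=\mathbb E f(X^Q,\pi(X^Q))$, averaged also over the data. We write $F(x)=\max_{t\in[0,1]}f(x,t)$, and define $F'$ and $\hat F$ from $f'$ and $\hat f$ in the same way. The optimal value is $V(\pi^*)=\int F\,dQ$.

**Previous Approaches** The closest result is Theorem 2 of [13]. For $\beta\le1$, transfer exponent $\alpha$ and exploration coefficient $\zeta$, it gives the non-private rate $(\zeta n)^{-\beta/(2\beta+\alpha+d+1)}$ up to logarithms. Under LDP, that paper gives a valid lower confidence bound but no rate.

Measuring covariate shift through masses of balls goes back to [7, 14]. Online problems with $\beta\le1$ and exploration of all actions are studied in [3, 15]. Ma et al. [10] obtain private transfer rates for finitely many arms and Lipschitz rewards, with a gap at large $\varepsilon$. Chen et al. [4] study private online pricing. Higher smoothness is treated in [17] for regression with a target near a manifold, under different distributional assumptions.

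**Our Contribution** Put $D=\alpha+d+1$ and $\psi=(e^\varepsilon-1)(1-e^{-\varepsilon})$. Thus $\psi\asymp\varepsilon^2$ for $\varepsilon\le1$ and $\psi\asymp e^\varepsilon$ for $\varepsilon\ge1$. We prove that the minimax suboptimality is $\rho^{1+o(1)}$, where

$$
\rho=(\zeta n)^{-\frac1{2+\gamma}}+(\zeta^2n\psi)^{-\frac1{2+2\gamma}},
\qquad
\gamma=\max\left\{\frac D\beta,\ \frac{dD-1}{(d-1)\beta+1},\ \alpha+1\right\}. \tag{1}
$$

The three terms attain the maximum on $(0,\beta_1]$, $[\beta_1,\beta_2]$ and $[\beta_2,\infty)$ respectively, with

$$
\beta_1=1+\frac1{\alpha+d},\qquad \beta_2=1+\frac{d+1}{\alpha+1}.
$$

For example, take $d=\beta=2$ and $P=Q$. Extrapolating [13] suggests $(\zeta n)^{-2/7}$. The true rate is $(\zeta n)^{-3/11}$ without privacy and $(\zeta^2n\varepsilon^2)^{-3/16}$ for $\varepsilon\le1$.

Our procedures never need $P$ or the logging policy. They need $Q$ only when $2<\beta<\beta_2$, a range that is empty if $\alpha\ge d$. We leave open whether $Q$ can be dispensed with there. For $\beta>1$ the mechanism is sequentially interactive, and we make no claim of computational efficiency.

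Several tools are borrowed:

- pointwise pessimism [6, 13] and pessimism about the whole policy value [8, 18];
- unary encoding [16] and the contraction approach to private lower bounds [5];
- barycentric spanners [2], and the use of interaction to handle ill-conditioned private regression [9];
- Minty's parametrization [12] and the empty-cone criterion for rectifiability [11].

Lemma 7 is a finite-scale analogue of the fact that a convex function has kinks only along hypersurfaces [1].

## 2 Pricing policy without privacy

Here $\varepsilon=\infty$, so $\rho=(\zeta n)^{-1/(2+\gamma)}$. Throughout the paper,

$$
a=\alpha+1,\qquad b=\beta-1,\qquad \ell=\log(1/\rho),\qquad \nu(\Delta)=\rho^{1+\gamma}/\Delta .
$$

Balls $B_r$ are closed sup-norm balls in $\mathcal X$ or $\mathcal Z$, and $|\cdot|$ is the Euclidean norm. A dyadic number is an integer power of two.

Fix a small $\iota>0$. Constants in $\lesssim$ may depend on $\iota$ and the model constants, but not on $n,\zeta,\varepsilon$. We write $u\lessapprox v$ if $u\lesssim\rho^{-C\iota}v$ for some $C=C(d,\alpha,\beta)$. In all proofs $\rho$ is below a small constant, since otherwise the upper bounds are trivial.

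We replace the local average of [13] by a set $\mathcal C\subset\mathcal H$ of plausible reward functions. Its width is

$$
W(z)=\max_{f_1,f_2\in\mathcal C}\{f_1(z)-f_2(z)\}.
$$

**Proposition 1 (Confidence set).** *Let $\beta>1$. Under Assumptions 1 and 2, with probability at least $1-\rho$, Algorithm 2 returns a convex compact set $\mathcal C\ni f$ with the following properties.*

*(a) For $\Delta\in[\rho,1]$ and every ball $U$ of radius $\Delta^{1/\beta}$, we have $\mu(U\cap\{W\ge\Delta\})\lessapprox\zeta\nu(\Delta)$.*

*(b) For dyadic $\Delta\in[\rho,1]$, the set $\{z\in\mathcal Z:W(z)\ge\Delta\}$ is a union of $O(\ell)$ sets $E_h$, indexed by scales $h\in[\Delta^{1/\beta},1]$. With $\eta_h=\rho^{4\iota}\Delta h^{-b}$, every set $U$ of diameter at most $h$ satisfies*

$$
\mu\Big(\bigcup_{z\in E_h\cap U}B_{\eta_h}(z)\Big)\lessapprox\zeta\nu(\Delta).
$$

The proof is in Appendix C. For $\beta\le1$ a histogram supplies $\mathcal C$ (Appendix D.1). The policy depends on the smoothness.

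- If $\beta\le1$ or $\beta\ge\beta_2$, use the pointwise rule
$$
\hat\pi_{\rm pt}(x)=\min\operatorname*{argmax}_{t\in[0,1]}\ \min_{f'\in\mathcal C}f'(x,t). \tag{2}
$$
- If $1<\beta\le2$ and $\beta<\beta_2$, use Algorithm 3. It applies (2) where source contexts are dense. Elsewhere it follows a member of $\mathcal C$ whose best prices appear well explored.
- If $2<\beta<\beta_2$, partition $\mathcal X$ into cubes of side at most $\rho$. Let $\Pi$ consist of the rules that assign to each cube a distribution on a finite price grid of mesh at most $\rho$. Use
$$
\hat\pi\in\operatorname*{argmax}_{\pi\in\Pi}\ \min_{f'\in\mathcal C}\iint f'(x,t)\,\pi(dt\mid x)\,Q(dx). \tag{3}
$$

The guarantee uses the two coverage conditions of [13].

**Assumption 3 (Transfer exponent).** *For constants $\alpha\ge0$, $C_\alpha>0$ and $\bar h\in(0,1]$, we have $P(B_r(x))\ge C_\alpha r^\alpha Q(B_r(x))$ for all $x\in\operatorname{supp}Q$ and $0<r\le\bar h$.*

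**Assumption 4 (Exploration of an optimal price).** *For some $\zeta\in(0,1]$, each $x\in\operatorname{supp}P$ has a maximizer $t^\dagger(x)$ of $f(x,\cdot)$ such that $z(x)=(x,t^\dagger(x))$ satisfies*

$$
\mu(B_r(z(x)))\ge2\zeta r\,P(B_r(x)),\qquad 0<r\le1/2 .
$$

**Theorem 2.** *Let $\beta,\delta>0$. Under Assumptions 1–4, the policy above satisfies*

$$
V(\pi^*)-V(\hat\pi)\lesssim(\zeta n)^{-(1-\delta)/(2+\gamma)} .
$$

*If $C_\alpha\le1/3$ and $\zeta n$ is large, every policy has suboptimality $\gtrsim(\zeta n)^{-1/(2+\gamma)}/\log(\zeta n)$ on some instance satisfying these assumptions.*

This is the case $\varepsilon=\infty$ of Theorem 4.

## 3 Pricing policy with privacy

**Definition 1 (Local differential privacy).** *Record $i$ releases one report $V_i$, drawn from a kernel $M_i(\cdot\mid o,V_1,\dots,V_{i-1})$ at $o=(Z_i,Y_i)$. The protocol is $\varepsilon$-LDP if $M_i(A\mid o,v)\le e^\varepsilon M_i(A\mid o',v)$ for all $i,A,o,o',v$. It is non-interactive if the kernels ignore earlier reports.*

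**Privacy mechanism.** All our procedures access the data through the unary encoding of [16], using a fresh batch of records for each call.

**Algorithm 1** Private estimates of $\mathbb E[\varphi(Z,Y)\mathbf 1_A(Z)]$

*Input:* a finite family of disjoint sets $A\subset\mathcal Z$ and a function $\varphi$ with values in $[0,1]$. Put $q=1/(e^\varepsilon+1)$.

1. With probability $\varphi(Z_i,Y_i)$, record $i$ marks the set containing $Z_i$, if there is one.
2. It releases one independent bit per set. The bit is Bernoulli$(1/2)$ for the marked set and Bernoulli$(q)$ for every other set.
3. For each $A$, the server returns $(\text{average bit}-q)/(1/2-q)$.

A bounded signed integrand is handled by rescaling its positive and negative parts.

**Private confidence set.** Privacy changes only the value of $\rho$.

**Proposition 3.** *For every $\varepsilon\in(0,\infty]$, Algorithm 2 is $\varepsilon$-LDP, and Proposition 1 holds with $\rho$ given by (1).*

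**Pricing policy.** We apply the rules of Section 2 to this set. Our main result follows.

**Theorem 4.** *Let $\beta,\delta>0$ and $\varepsilon\in(0,\infty]$, and define $\rho$ by (1).*

*(i) For a suitable $\iota=\iota(\delta,d,\alpha,\beta)$, the procedure above is $\varepsilon$-LDP and, under Assumptions 1–4, satisfies*

$$
V(\pi^*)-V(\hat\pi)\le C\rho^{1-\delta}.
$$

*It has $O(\ell^2)$ rounds of interaction and uses $Q$ only if $2<\beta<\beta_2$. For $\beta\le1$ it is non-interactive and the bound improves to $C\rho\ell^6$.*

*(ii) Suppose $C_\alpha\le1/3$ and $\rho\le c$. For every $\varepsilon$-LDP protocol and policy, some instance satisfying Assumptions 1–4 has*

$$
V(\pi^*)-V(\hat\pi)\ge c\rho/\ell .
$$

*This holds even if $P$, $Q$ and the logging policy are known.*

*The constants $c,C>0$ do not depend on $n$, $\zeta$ or $\varepsilon$.*

Part (i) is proved in Appendix D and part (ii) in Appendix E.

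## A Algorithms

The set $\mathcal H$ is compact under locally uniform convergence of derivatives of order less than $\beta$. All optima below are therefore attained, and we fix measurable selections. Define

$$
\tau(\lambda)=\ell^5\left(\frac1{n\lambda^2}+\frac1{\lambda\sqrt{n\psi}}\right).
$$

By (1),

$$
\tau(\Delta)\le2\ell^5\zeta\nu(\Delta)\qquad\text{for }\Delta\ge\rho. \tag{4}
$$

Let $\Lambda$ be a large integer constant depending on $\iota$. Put $h_j=\Lambda^{-j}$, and let $J$ be the first index with $h_J^\beta\le\rho^3$. For a grid cube $I$ of side $h$, let $I^+$ be its closed sup-norm $h$-neighborhood in the domain. The *jet* $\mathsf J_Ig\in\mathbb R^k$ lists the derivatives of $g$ of order less than $\beta$ at the center of $I$. Put $C_1=1+12(4k+6)k!$.

**Algorithm 2** Confidence set

Start with $\mathcal C=\mathcal H$. For stages $j=J,\dots,0$, repeat the following round $\lceil C_2\ell\rceil$ times, where $C_2$ is a large constant.

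1. Put $\mathcal G=\mathcal C-\mathcal C$ and choose $f_0\in\mathcal C$.
2. For each grid cube $I\subset\mathcal Z$ of side $h_j$, define
$$\omega_I(z)=\max\{g(z):g\in\mathcal G,\ \mathsf J_Ig=0\}.$$
Choose $e_1,\dots,e_k\in\mathcal G$ maximizing $|\det(\mathsf J_Ie_1,\dots,\mathsf J_Ie_k)|$. Define linear coordinates by $\mathsf J_Ig=\sum_s c_s(g)\mathsf J_Ie_s$.
3. For each $I$, dyadic $\lambda\in[\rho^2,1]$, index $i\le k$ and sign, form
$$A=\{z\in I^+:\omega_I(z)\le\lambda,\ \pm e_i(z)\ge C_1\lambda\}.$$
Use Algorithm 1 to obtain estimates $\hat\mu_A$ of $\mu(A)$, $\hat y_A$ of $\mathbb E[(Y-f_0(Z))\mathbf 1_A]$, and $\hat v_{A,s}$ of $\int_Ae_s\,d\mu$.
4. Keep exactly those $f'\in\mathcal C$ that satisfy, for every such $A$,
$$
\Big|\sum_s c_s(f'-f_0)\hat v_{A,s}-\hat y_A\Big|\le(4k+6)\lambda\,(\hat\mu_A+\tau(\lambda)). \tag{5}
$$

If $\mathcal C$ becomes empty or a maximal determinant vanishes, return $\mathcal H$.

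The sets $I^+$ fall into $4^{d+1}$ families of disjoint sets. A round thus needs $O(\ell)$ calls to Algorithm 1, for a total of $O(\ell^3)$.

**Algorithm 3** Pricing policy for $1<\beta\le2$, $\beta<\beta_2$

Let $r_*$ be the largest dyadic number at most $\rho^{d/((d-1)\beta+1)}$, and let $K$ be a large constant. Put $\rho_1=\rho^{1-\sqrt\iota}$ and $\Delta_r=\max(\rho_1,r^\beta)$.

1. For each dyadic $r\in[r_*,1]$, use Algorithm 1 to estimate $P(I)$ for the grid cubes $I\subset\mathcal X$ of side $r$. Call $I$ *full* if its estimate is at least $p_r=\rho^\gamma/r$.
2. For each such $r>r_*$, give $z=(x,t)$ cost zero if either
   - $W(z)\le\Delta_r$, or
   - $Kr\le t\le1-Kr$ and $\min_{B_{4r}(z)}W\le\Delta_r$.

   Otherwise put $\operatorname{cost}(z)=W(z)$. This cost is lower semicontinuous.
3. For each such $r$, minimize $\sum_{I\text{ full}}\operatorname{cost}(\hat z_I)$ over $\hat f\in\mathcal C$ and points $\hat z_I=(\hat x_I,\hat t_I)$ with $\hat x_I\in\bar I$ and $\hat f(\hat z_I)=\hat F(\hat x_I)$.
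4. Assign a target context $x$ to a full cube $I$ with $x\in I^+$ and the smallest possible side $r$. Output $\hat\pi_{\rm pt}(x)$ if $r=r_*$ or no such cube exists. Otherwise output $\hat t_I$.

## B Technical lemmas and definitions

**Lemma 5 (Private queries).** *Algorithm 1 is $\varepsilon$-LDP. Suppose it is called adaptively on $O(\ell^3)$ disjoint batches of size $\asymp n/\ell^3$, with bounded integrands and $\rho^{-O(1)}$ sets in total. With probability at least $1-\rho$, every estimate attached to a set $A$ has error at most*

$$
\tfrac\lambda2\,(\mu(A)+\tau(\lambda))\qquad\text{for all }\lambda\in(0,1].
$$

*Proof.* Relative to the output law with no marked set, every output law has density in $[\frac1{2(1-q)},\frac1{2q}]$. The endpoints have ratio $e^\varepsilon$, which proves privacy.

Put $u=1/2-q$ and $\bar n=n/\ell^4$. Given earlier batches, the bits for $A$ are i.i.d. with mean at most $q+u\mu(A)$, and the estimate is unbiased. By Bernstein's inequality and a union bound, all errors are

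$$
\lesssim\frac1u\left(\sqrt{\frac{q+u\mu(A)}{\bar n}}+\frac1{\bar n}\right)
\lesssim\sqrt{\frac{\mu(A)}{\bar n}}+\frac1{\bar n}+\frac1{\sqrt{\bar n\psi}} .
$$

The second step uses $u\asymp\sqrt\psi$ for $\varepsilon\le1$, and $u\asymp1$, $q\asymp1/\psi$ for $\varepsilon\ge1$. Apply the AM–GM inequality to the first term. The spare factor $\ell$ in $\tau$ absorbs the constants. ∎

Appendices C and D work on this event. Its complement adds at most $\rho$ to the suboptimality.

Let $\mathcal N_r(S)$ be the largest size of an $r$-separated subset of $S$. Measures of arbitrary sets are understood as outer measures. Assumption 3 implies $\operatorname{supp}Q\subset\operatorname{supp}P$.

**Lemma 6 (Transfer of mass).** *Let $S\subset\operatorname{supp}P$, $r\in(0,1]$ and $E=\bigcup_{x\in S}B_r(z(x))$. Then*

$$
P(S)\lesssim\frac{\mu(E)}{\zeta r},\qquad Q(S)\lesssim\frac{\mu(E)}{\zeta r^a},
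$$

$$
Q(S)\lesssim\mathcal N_r(S)\,\sup_{x\in S}\min\left\{\frac{P(B_r(x))}{r^\alpha},\frac{\mu(B_r(z(x)))}{\zeta r^a}\right\}.
$$

*Proof.* Replacing $r$ by $\min(r,\bar h,1/2)$ changes only constants. Take a maximal $r$-separated subset of $S$, or of $S\cap\operatorname{supp}Q$ for the bounds on $Q$. Its balls cover that set and have bounded overlap. The corresponding balls $B_r(z(x))$ also have bounded overlap. Apply Assumptions 3 and 4 at the centers and sum. ∎

**Lemma 7 (Counting kinks).** *Let $b'\in(0,1]$, $\kappa,\sigma>0$ and $0<r\le L$. Let $S\subset\mathbb R^d$ have diameter at most $L$, and let $\Phi:S\to\mathbb R$. Suppose each $x\in S$ carries vectors $p(x),p'(x)$ with $|p(x)|\lesssim\kappa L^{b'}$ and $\sigma\le|p(x)-p'(x)|\le2\sigma$. Suppose also that*

$$
\Phi(y)\ge\Phi(x)+\langle q,y-x\rangle-C(\sigma r+\kappa|y-x|^{1+b'})
$$

*for all $x,y\in S$ and $q\in\{p(x),p'(x)\}$. Then*

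$$
\mathcal N_r(S)\lesssim(L/r)^{d-1}\big(1+L(\kappa/\sigma)^{1/b'}\big).
$$

*Proof.* Put $C'=2C$. Adding the inequalities at $x$ and $y$ gives

$$
\langle q-q',x-y\rangle\ge-C'(\sigma r+\kappa|x-y|^{1+b'}) \tag{6}
$$

for $q\in\{p(x),p'(x)\}$ and $q'\in\{p(y),p'(y)\}$. Let $R=\min\{L,(\sigma/(8C'\kappa))^{1/b'}\}$. It suffices to prove $\mathcal N_r(S)\lesssim(L/r)^{d-1}L/R$. This is the volume bound if $R\le r$, so assume $R>r$.

The map $\Psi(x)=x+(R/\sigma)p(x)$ has range of diameter $\lesssim L+R^{1-b'}L^{b'}\lesssim L$. Split $S$ into $O((L/R)^d)$ pieces on which $\Psi$ varies by at most $R$. If two points of a piece are at distance $s\ge R$, then (6) gives

$$
s^2\le Rs+C'Rr+\tfrac18R^{1-b'}s^{1+b'}\le(1+C')Rs+s^2/8 .
$$

So each piece has diameter $O(R)$, and on it $p$ and $p'$ vary by $O(\sigma)$. Split it into $O(1)$ sets of diameter at most $R$ on which both vary by at most $\sigma/8$.

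In one such set, let $v=p(x_0)-p'(x_0)$ for a fixed point $x_0$. Apply (6) to $p(x),p'(y)$ and to $p(y),p'(x)$. This yields

$$
|\langle v/|v|,x-y\rangle|\le C'r+\tfrac38|x-y| .
$$

Points at distance at least $8C'r$ therefore keep at least half their distance after projection onto $v^\perp$. The set thus has packing number $O((R/r)^{d-1})$. Multiplying by $(L/R)^d$ finishes the proof. ∎

## C Proof of Propositions 1 and 3

Privacy follows from Lemma 5, since each record reports once. The constraints (5) preserve convexity and compactness.

**Functions near $f$ survive.** We show by induction that $\mathcal C$ contains every $f'\in\mathcal H$ with $\|f'-f\|_\infty\le\rho^2$. This property implies $\mathcal C\supset(1-s)f+s\mathcal H$ for $s=\rho^2/(2C_{\rm H})$. Hence

$$
\rho^{2k}\lesssim\operatorname{vol}(\mathsf J_I\mathcal G)\lesssim1, \tag{7}
$$

and the maximal determinants are nonzero.

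By Cramer's rule, $|c_s(g)|\le1$ on $\mathcal G$. Since $\mathcal G$ is convex and symmetric, $(g-\sum_sc_s(g)e_s)/(k+1)$ belongs to $\mathcal G$. It also has zero jet. Therefore

$$
\Big|g-\sum_sc_s(g)e_s\Big|\le(k+1)\omega_I\qquad(g\in\mathcal G). \tag{8}
$$

Write $\bar\mu=\mu(A)+\tau(\lambda)$. Lemma 5 gives $\bar\mu/2\le\hat\mu_A+\tau(\lambda)\le3\bar\mu/2$. By Lemma 5 and (8), the expression inside the absolute value in (5) is within $2(k+1)\lambda\bar\mu$ of $\int_A(f'-f)\,d\mu$. If $\|f'-f\|_\infty\le\rho^2\le\lambda$, its size is at most $(2k+3)\lambda\bar\mu$. So $f'$ survives.

**A heavy set halves a volume.** Suppose a set $A$ attached to $I$ and $i$ has $\mu(A)\ge\tau(\lambda)$. Then $|\hat v_{A,i}|\ge(C_1-1)\lambda\mu(A)$. Every difference $g$ of two survivors satisfies

$$
\Big|\sum_sc_s(g)\hat v_{A,s}\Big|\le6(4k+6)\lambda\mu(A).
$$

Given the other coordinates, $c_i(g)$ lies in an interval of length at most $1/k!$. In these coordinates the new $\mathsf J_I\mathcal G$ has volume at most $2^{k-1}/k!$. The old one contains the unit cross-polytope, of volume $2^k/k!$.

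By (7), if $C_2$ is large, each cube has a round in which all its sets satisfy $\mu(A)<\tau(\lambda)$.

Fix a dyadic $C_0\ge kC_1+k+1$, which does not depend on $\Lambda$. In that round, (8) shows that a point of $I^+$ with $\omega_I\le\lambda$ and width at least $C_0\lambda$ lies in one of the $2k$ sets $A$ at level $\lambda$.

From now on, $\omega_I$ denotes the function at the start of stage $j$, and $W_j$ is the width at its end. Both kinds of function decrease from round to round, so

$$
\mu\{z\in I^+:\omega_I(z)\le\lambda,\ W_j(z)\ge C_0\lambda\}\le2k\,\tau(\lambda). \tag{9}
$$

By Taylor's theorem, $\omega_I$ is $O(h_j^\beta)$ and $O(h_j^b)$-Lipschitz on $I^+$.

**Part (a).** Choose a dyadic $\lambda\asymp\Delta$ with $C_0\lambda\le\Delta$. Choose $h_j\asymp\Delta^{1/\beta}$ small enough that $\omega_I\le\lambda$ on $I^+$. Cover $U$ by $O(1)$ cubes of this side, and apply (9), $W\le W_j$ and (4).

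**Part (b).** Let $W(z)\ge\Delta$, and let $I_j$ be the cube of side $h_j$ containing $z$. Put

$$
\omega_{-1}=W,\qquad \omega_j=\omega_{I_j},\qquad \lambda_j=\Delta(4C_0)^{-j-1}.
$$

Then $\omega_{j-1}\le W_j$. Take $\Lambda^\iota\ge4C_0$. For $j\le J$ we have $\lambda_j\gtrsim\Delta\rho^{3\iota}$, and hence $\lambda_j\ge\rho^2$. On the other hand, $\omega_J(z)\lesssim\rho^3$.

So there is a first $j\ge0$ with $\omega_j(z)<\lambda_j$. It satisfies $\omega_{j-1}(z)\ge4C_0\lambda_j$, which forces $\lambda_j\lesssim h_j^\beta$. Both $\omega_j$ and $\omega_{j-1}$ are $O(h_j^b)$-Lipschitz on $I_j^+$. For a small constant $c$, the ball of radius $c\lambda_jh_j^{-b}\le h_j$ around $z$ therefore lies in the set in (9), with $\lambda=2\lambda_j$.

Place $z$ in $E_h$ for $h=\max(h_j,\Delta^{1/\beta})$. Then $\eta_h\le c\lambda_jh_j^{-b}$ and $h\lessapprox h_j$. A set of diameter $h$ meets $\lessapprox1$ cubes at the relevant scales, and $\tau(2\lambda_j)\lessapprox\zeta\nu(\Delta)$. Summing (9) proves the claim. ∎

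## D Proof of Theorem 4: Upper Bound

The pointwise rule satisfies

$$
F(x)-f(x,\hat\pi_{\rm pt}(x))\le f(z(x))-\min_{f'\in\mathcal C}f'(z(x))\le W(z(x)). \tag{10}
$$

### D.1 The case $\beta\le1$

Partition $\mathcal Z$ into cubes $A$ of side $r\asymp\rho^{1/\beta}$. Two non-interactive calls to Algorithm 1 give estimates $\hat\mu_A$ of $\mu(A)$ and $\hat y_A$ of $\mathbb E[Y\mathbf 1_A]$. By Lemma 5 with $\lambda=\rho$,

$$
|\hat y_A-f(z)\hat\mu_A|\le C\rho(\hat\mu_A+\tau(\rho))\qquad(z\in A).
$$

Let $\mathcal C$ consist of the members of $\mathcal H$ satisfying these inequalities.

Suppose $W(z(x))\ge\Delta$, where $C'\rho\le\Delta\le1$ and $C'$ is large. By Hölder continuity, $W\ge\Delta/2$ on $B_r(z(x))$. Each cube meeting this ball has $\hat\mu_A\lesssim\rho\tau(\rho)/\Delta$, so $\mu(A)\lesssim\ell^5\zeta\nu(\Delta)$. Lemma 6 gives

$$
Q\{x:W(z(x))\ge\Delta\}\lesssim\ell^5\nu(\Delta)r^{-D}\lesssim\ell^5\rho/\Delta .
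$$

Summing over dyadic $\Delta$ and using (10) gives the bound $C\rho\ell^6$.

### D.2 Common bounds and the case $\beta\ge\beta_2$

Now let $\beta>1$. We prove that the suboptimality is $\lessapprox\rho_1=\rho^{1-\sqrt\iota}$. Taking $\iota$ small then gives the theorem.

The *level* of a number $u\in(\rho_1,2C_{\rm H}]$ is the largest dyadic $\Delta\le\min(u,1)$. Thus $\Delta\ge\rho_1/2$ and $\Delta\le u\le2C_{\rm H}\Delta$. There are $O(\ell)$ levels. A function with values in $[0,2C_{\rm H}]$ therefore has $Q$-integral $\lessapprox\rho_1$ once each of its level sets has mass

$$
\lessapprox\nu(\Delta)\rho^{-\gamma}=\rho/\Delta . \tag{11}
$$

Suppose $z(S)\subset E_h$ is covered by $N$ sets of diameter $h$. Proposition 1(b) and Lemma 6 give

$$
P(S)\lessapprox N\nu(\Delta)\eta_h^{-1},\qquad Q(S)\lessapprox N\nu(\Delta)\eta_h^{-a}. \tag{12}
$$

Checking the endpoints $h=1$ and $h=\Delta^{1/\beta}$ also gives

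$$
h^{-d}\eta_h^{-a}\lessapprox\Delta^{-a}h^{ab-d}\le\max(\Delta^{-a},\Delta^{-D/\beta})\le\rho^{-\gamma}. \tag{13}
$$

We may always take $N\lesssim h^{-d-1}$ in (12), so

$$
Q\{x:z(x)\in E_h\}\lessapprox\nu(\Delta)\Delta^{-a}h^{ab-d-1}. \tag{14}
$$

If $\beta\ge\beta_2$, then $ab\ge d+1$, and (14) implies (11) for $W(z(x))$. With (10), this settles that case. From now on $ab<d+1$.

### D.3 The case $1<\beta\le2$

Put $h_*=\rho^{(d-1)/((d-1)\beta+1)}$, and let $\gamma_2$ be the middle term in (1). Direct substitution gives

$$
r_*\asymp\rho h_*^{-b},\qquad
h_*^{-d-1}r_*^{-a}\asymp r_*^{1-D}(r_*/\rho)^{1/b}\asymp\rho^{-\gamma_2}. \tag{15}
$$

**Full cubes.** By Lemma 5 with $\lambda=1/2$, a full cube has $P(I)\ge p_r/2$, and any other cube has $P(I)\le2p_r$. In particular, $\mathcal X$ is full.

Let $I$ be full and $x\in I^+\cap\operatorname{supp}P$. Then

$$
\mu(B_{4r}(z(x)))\ge\zeta rP(B_{2r}(x))\ge\zeta\rho^\gamma/2 .
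$$

This uses Assumption 4 for $r\le1/4$, and the ball is all of $\mathcal Z$ otherwise. For $\Delta\ge\rho_1/2$ we have $\nu(\Delta)\le2\rho^{\gamma+\sqrt\iota}$. When $\iota$ and $\rho$ are small, the two parts of Proposition 1 therefore imply

$$
\min_{B_{4r}(z(x))}W\le\Delta_r,\qquad\text{and}\qquad z(x)\in E_h\ \Longrightarrow\ \eta_h<4r. \tag{16}
$$

**Contexts assigned at scale $r_*$.** By (15) and (16), only scales with $h_*\lessapprox h$ occur. The right side of (14) is then $\lessapprox\nu(\Delta)\rho^{-a}h_*^{ab-d-1}\asymp\nu(\Delta)\rho^{-\gamma_2}$. So (11) holds for these contexts.

**Mass and cost at a scale $r>r_*$.** If $x$ is assigned at scale $r$, then $B_{r/2}(x)$ meets no full cube of side $r/2$. By Lemma 6, the contexts assigned to any one cube have $Q$-mass

$$
\lesssim q_r:=p_rr^{-\alpha}=\rho^\gamma r^{-a}.
$$

In each full $I$, choose $x_I\in I\cap\operatorname{supp}P$ such that the cost of $z_I=z(x_I)=(x_I,t_I)$ is at most its $P$-average over $I$. The function $f$ and these points are feasible in step 3 of Algorithm 3.

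By (16), if $x$ lies in a full cube and $z(x)$ has positive cost, then $W(z(x))>\Delta_r$ and $t^\dagger(x)$ is within $Kr$ of $\{0,1\}$. At level $\Delta$ we have $r\lesssim\Delta^{1/\beta}\le h$, so (12) applies to these points with $N\lesssim h^{-d}$. Using $\eta_h<4r$ and (13),

$$
q_r\sum_I\operatorname{cost}(\hat z_I)\le q_r\sum_I\operatorname{cost}(z_I)
\lessapprox\sum_{\Delta,h}r^{-\alpha}\Delta\,\nu(\Delta)h^{-d}\eta_h^{-1}\lessapprox\rho . \tag{17}
$$

The last sum runs over the pairs $(\Delta,h)$ that occur.

**Loss on one cube.** Fix a full $I$. Put $g=\hat f-f$ and $e=\max(|g(z_I)|,|g(\hat z_I)|)$. Let $\mathcal U$ contain

- the four sections $f(\cdot,t)$ and $\hat f(\cdot,t)$ with $t\in\{t_I,\hat t_I\}$;
- every section of $f$ that equals $F$ somewhere in $I^+$;
- every section of $\hat f$ that equals $\hat F$ somewhere in $I^+$.

Let $\sigma_I$ be the largest distance between their gradients at $x_I$, and put $s=\sigma_Ir+r^\beta$. The difference of any two members of $\mathcal U$ varies by $O(s)$ on $I^+$.

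In the cyclic list

$$
f(\cdot,t_I),\quad \hat f(\cdot,t_I),\quad \hat f(\cdot,\hat t_I),\quad f(\cdot,\hat t_I),
$$

each function is at most the next plus $e$ at $x_I$ or at $\hat x_I$. Every other member of $\mathcal U$ meets $f(\cdot,t_I)$ or $\hat f(\cdot,\hat t_I)$ in $I^+$. Consequently,

$$
F,\ \hat F\text{ and all members of }\mathcal U\text{ agree within }C(e+s)\text{ on }I^+, \tag{18}
$$

with $C$ independent of $K$.

Put $u_I=\Delta_r+\operatorname{cost}(z_I)+\operatorname{cost}(\hat z_I)$. We claim that $e\lesssim u_I+\sigma_Ir$. Suppose $e$ is attained at $z_I$; the other case is symmetric. Since $e\le W(z_I)$, the claim is immediate unless $z_I$ has cost zero by the second clause of step 2.

In that case $\partial_tf(z_I)=0$, and (18) gives

$$
g(x_I,t_I\pm Kr)\le\hat F(x_I)-F(x_I)+C(Kr)^\beta\le C\big(e+s+(Kr)^\beta\big).
$$

Taylor's theorem gives a bound of the same form for $Kr|\partial_tg(z_I)|$. Also $r|\nabla_xg(z_I)|\le Cs$, and $|g|\le\Delta_r$ somewhere in $B_{4r}(z_I)$. Hence

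$$
e\le\Delta_r+Cs+C\big(e+s+(Kr)^\beta\big)/K .
$$

Choosing $K\ge2C$ proves the claim. By (18), the loss of $\hat t_I$ anywhere on $I^+$ is $\lesssim u_I+\sigma_Ir$.

**Summation.** Consider the cubes with $\sigma_Ir\ge u_I$ and $\sigma_I\in[\sigma,2\sigma)$. There are $O(\ell)$ relevant dyadic values $\sigma\lesssim1$.

At each such $x_I$, two sections with gradient gap $\sigma_I$ are within $O(\sigma r)$ of $\Phi=\max(F,\hat F)$. Both lie below $\Phi$ everywhere. Lemma 7, with $b'=b$, $\kappa=1$ and $L=\sqrt d$, bounds the number of these cubes by $O(r^{1-d}\sigma^{-1/b})$. With $\Delta=\sigma r\gtrsim\max(\rho,r^\beta)$, their total contribution is

$$
\lesssim\rho^\gamma r^{1-D}\Delta\,(r/\Delta)^{1/b}. \tag{19}
$$

This is nonincreasing in $\Delta$, because $b\le1$. There are two cases.

- If $r\le\rho^{1/\beta}$, take $\Delta=\rho$. Then (19) is a power of $r$. It is $O(\rho)$ at $r=r_*$ by (15), and at $r=\rho^{1/\beta}$ because $\gamma\ge D/\beta$.
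- If $r\ge\rho^{1/\beta}$, take $\Delta=r^\beta$. Then (19) equals $\rho^\gamma r^{\beta-D}\le\rho$, since $\beta\le2\le D$.

It remains to sum the terms $u_I$. The costs are controlled by (17). The term $\Delta_r$ contributes at most $\rho_1$ if $r^\beta\le\rho_1$, and otherwise $O(r^{\beta-d}q_r)=O(\rho)$. Summing over $r$ completes this case.

### D.4 The case $2<\beta<\beta_2$

The next lemma trades the number of price cells in use against the number of contexts at which a plausible function can undercut $f$.

**Lemma 8.** *Let $\beta>2$, $\Delta\in[\rho,1]$, $h\in[\Delta^{1/\beta},1]$, $f'\in\mathcal H$ and $g=f'-f$. Let $\Sigma\subset\mathcal Z$ consist of points $(x,t)$ with*

$$
f(x,t)=F(x)\ge F'(x),\qquad \Delta\le|g(x,t)|\le2C_{\rm H}\Delta,\qquad \Delta^{1/\beta}\le t\le1-\Delta^{1/\beta}.
$$

*Then $\Sigma$ splits into $\lessapprox1$ parts. Each part has numbers $H\in[h,1]$ and $0<r_1\le(\Delta/2)^{1/\beta}$ such that:*

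1. *it is covered by $\lessapprox h^{-d}/H$ sets of diameter $h$;*
2. *$|g|\ge\Delta/2$ on $B_{r_1}(z)$ for each of its points $z$;*
3. *for $r\in[r_1,h]$, its set of contexts has $\mathcal N_r\lesssim r^{1-d}(h^{-1}+H^{\beta-2}r/\Delta)$.*

The proof is in Appendix D.5.

The objective in (3) is bilinear on compact convex sets, and members of $\mathcal H$ are Lipschitz. By the minimax theorem, the optimum in (3) is at least $\min_{f'\in\mathcal C}\int F'\,dQ-C\rho$. Since $f\in\mathcal C$, the suboptimality given the data is at most

$$
C\rho+\max_{f'\in\mathcal C}\int(F-F')_+\,dQ .
$$

Fix $f'\in\mathcal C$ and put $g=f'-f$. Where $F'\le F$, we have $F(x)-F'(x)\le|g(z(x))|\le W(z(x))$. It suffices to prove (11) for the contexts at which $F'\le F$, $|g(z(x))|$ has level $\Delta$, and $z(x)\in E_h$.

Contexts with $t^\dagger(x)$ within $\Delta^{1/\beta}$ of $\{0,1\}$ satisfy (11), by (12) with $N\lesssim h^{-d}$ and (13). Apply Lemma 8 to the remaining points $z(x)$, and let $S$ be the contexts of one part. Property 1 and (12) give

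$$
Q(S)/\nu(\Delta)\lessapprox B:=\Delta^{-a}h^{ab-d-1}(h/H).
$$

Next put $r=\max(r_1,\eta_h)\le h$. Every $x\in S$ has $\mu(B_r(z(x)))\lessapprox\zeta\nu(\Delta)$. This follows from property 2 and Proposition 1(a) if $r=r_1$, and from Proposition 1(b) otherwise. Lemma 6 and property 3 give

$$
Q(S)/\nu(\Delta)\lessapprox r^{1-D}(h^{-1}+H^{b-1}r/\Delta).
$$

Since $D\ge2$, the right side is nonincreasing in $r$. Replacing $r$ by $\eta_h$ yields

$$
Q(S)/\nu(\Delta)\lessapprox A:=\Delta^{1-D}h^{b(D-1)-1}(H/h)^{b-1}.
$$

Take

$$
\theta=\frac{d+1-ab}{(d-1)b+d}\in(0,1).
$$

The separate powers of $h$ cancel in the geometric mean:

$$
A^\theta B^{1-\theta}=\Delta^{-a-\theta(d-1)}(H/h)^{\theta b-1}.
$$

The inequality $\theta b\le1$ is equivalent to $2b-ab^2\le d$, which holds because $a,d\ge1$. Finally,

$$
a+\theta(d-1)=\frac{dD-1}{(d-1)\beta+1}\le\gamma .
$$

Thus $\min(A,B)\le\rho^{-\gamma}$. This proves (11) and Theorem 4(i). ∎

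### D.5 Proof of Lemma 8

**Types.** Put $s_i=h\Lambda^i$ for $i\ge0$. Call $[s_i,s_{i+1}]$ a *block* if $s_{i+1}\le1$. Fix a small $\vartheta=\vartheta(d,\beta)\le1/4$ and a finite $\vartheta$-net $\mathcal V$ of the unit sphere of $\mathbb R^{d+1}$.

Say that $z\in\Sigma$ is *exposed* in a block, with direction $v\in\mathcal V$, if

$$
|z'-z-sv|>\vartheta s\qquad\text{for all }z'\in\Sigma\text{ and all }s\text{ in the block}.
$$

The *type* of $z$ records, for each block, one such direction or the fact that none exists. For large $\Lambda$ there are at most $(|\mathcal V|+1)^{\log_\Lambda(1/h)}\le h^{-\iota}$ types.

Fix a type and put $m_0=(\lceil\beta\rceil+1)^2$. If the type has at least $m_0+3$ unexposed blocks, let $L$ be the lower end of the first and $H$ the lower end of the $(m_0+3)$-th. Otherwise put $L=H=1$. Let $\kappa=H^{\beta-2}$.

**Property 1.** Suppose block $i$ is exposed with direction $v$. Let two points of the type differ by $y$, with $s=|y|$ in this block. Then $|y\pm sv|>\vartheta s$. The component of $y$ orthogonal to $v$ has length

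$$
|y-sv|\,|y+sv|/(2s)\ge\vartheta^2s/2 .
$$

A subset of the type of diameter $s_{i+1}$ therefore splits into $C\Lambda^d$ sets of diameter $s_i$. In an unexposed block, $C\Lambda^{d+1}$ sets suffice. Here $C$ does not depend on $\Lambda$.

At least $\log_\Lambda(H/h)-m_0-3$ blocks are exposed. Multiplying over all blocks gives $O(h^{-\iota}h^{-d-1}h/H)$ sets when $\Lambda$ is large.

**Derivative bounds.** We prove two claims for points of the type:

$$
|\nabla^2g|+|\partial_t^2f|\lesssim\kappa\quad\text{on }B_{2H}(z), \tag{20}
$$

and, if $z_1=(x_1,t_1)$ and $z_2=(x_2,t_2)$ have $|x_1-x_2|\le\vartheta L$, then $u=f(\cdot,t_1)-f(\cdot,t_2)$ satisfies

$$
|\nabla u(x_1)|\lesssim\kappa L,\qquad |\nabla^2u|\lesssim\kappa\quad\text{on }B_{2H}(x_1). \tag{21}
$$

Both are trivial if $L=H=1$. Otherwise call the first $m_0+1$ unexposed blocks *test blocks*. They lie in $[L,H/\Lambda]$.

*A dichotomy.* Let $\lambda\in\{\beta,\beta-1\}$ and $\|w\|_\lambda\le2C_{\rm H}$. For integers $0\le j<\lambda$, let $a_j$ be the sup norm on the unit sphere of the degree-$j$ Taylor form of $w$ at $0$. Put $a_\lambda=1$.

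Fix a large constant $K'>8C_{\rm H}$. For large $\Lambda$, two nonzero terms $a_js^j$ can be within a factor $K'$ of each other in at most two blocks. So in some test block, one term exceeds $K'$ times every other term throughout. One of the following then holds.

- **(S)** The dominant term is $s^\lambda$. Then $a_j\le H^{\lambda-j}$ for all $j$. By Taylor's theorem, $|\nabla^jw|\lesssim H^{\lambda-j}$ within distance $O(H)$ of $0$, for $j<\lambda$.
- **(C)** There are $v\in\mathcal V$ and a fixed sign such that $\pm w(y)\ge K's^\lambda/4$ whenever $s$ is in that block and $|y-sv|\le2\vartheta s$.

Indeed, suppose the dominant degree is $j<\lambda$. Choose $v$ within $\vartheta$ of a direction where its form has size $a_j$. For small $\vartheta$, the form keeps its sign and has size at least $a_js^j/2$ on the stated region. The other forms and the remainder total at most $a_js^j/4$ when $K'$ is large. This gives (C).

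*Proof of (20).* Apply the dichotomy to $g(z+\cdot)$ with $\lambda=\beta$, and to $\partial_tf(z+\cdot)$ with $\lambda=\beta-1$. On $\Sigma$ we have $|g|\le2C_{\rm H}h^\beta$ and $\partial_tf=0$. In both cases (C) would make $z$ exposed in a test block. Hence (S) holds, which gives (20).

*Proof of (21).* The block starting at $H$ is unexposed in the two nearly vertical directions. Thus $t_1,t_2\in[H/2,1-H/2]$. Define

$$
w(y,t')=f(x_1+y,t_1+t')-f(x_1+y,t_2+t').
$$

For $|t'|\le H/2$, optimality gives $w(y,t')\ge0$ if $(x_1+y,t_1+t')\in\Sigma$, and $w(y,t')\le0$ if $(x_1+y,t_2+t')\in\Sigma$. The regions in (C) have $|t'|\le2H/\Lambda\le H/2$.

Alternative (C) with a negative sign would expose $z_1$. With a positive sign it would expose $z_2$, because $|x_1-x_2|\le\vartheta s$. So (S) holds, which gives the Hessian bound.

For the gradient, put $G=|\nabla w(0)|$ and suppose $G>0$. Since $w(x_2-x_1,0)\le0$, we have $w(0)\le\vartheta LG+C\kappa L^2$. Take $v\in\mathcal V$ within $\vartheta$ of $-\nabla w(0)/G$. The block $[L,\Lambda L]$ is unexposed, so some $z_1+y\in\Sigma$ has $|y-sv|\le\vartheta s$ with $s$ in that block. Therefore

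$$
0\le w(y)\le\vartheta LG-(1-2\vartheta)LG+C\kappa\Lambda^2L^2 .
$$

This gives $G\lesssim\kappa L$ and proves (21).

**Property 2.** Put $r_0=\sqrt{\Delta/\kappa}\le\Delta^{1/\beta}$. At a point $z=(x,t)$ of the type, (20) and $\partial_tf(z)=0$ give $f(x,t\pm r_0)\ge F(x)-C\Delta$. Since $F'(x)\le F(x)$, it follows that $g(x,t\pm r_0)\le C\Delta$. Taylor's theorem then gives $|\partial_tg(z)|\lesssim\sqrt{\kappa\Delta}$.

Split the type into $O(\ell)$ parts. The first has $|\nabla_xg|\le\sigma:=\sqrt{\kappa\Delta}$. Each of the others has $\sigma\le|\nabla_xg|\le2\sigma$ for some $\sigma\ge\sqrt{\kappa\Delta}$. By (20), property 2 holds with $r_1=c\Delta/\sigma$ for a small constant $c$.

**Property 3.** Let $r\in[r_1,h]$, so that $\Delta\lesssim\sigma r$. In the first part $r^2\gtrsim\Delta/\kappa$, and the volume bound $\mathcal N_r\lesssim r^{-d}$ suffices.

For any other part, divide $\mathcal X$ into $O(L^{-d})$ cubes of diameter at most $\vartheta L$. In each occupied cube fix a point $(x_0,t_0)$ of the part, and put $\Phi=F-f(\cdot,t_0)$. To a point $(x,t)$ of the part in this cube, attach

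$$
u=f(\cdot,t)-f(\cdot,t_0),\qquad u'=u+g(\cdot,t).
$$

Both functions are at most $\Phi$ at all contexts of $\Sigma$, because $F'\le F$ there. Both are within $O(\Delta)$ of $\Phi$ at $x$. By (20) and (21), Lemma 7 applies with $b'=1$, $p(x)=\nabla u(x)$ and $p'(x)=\nabla u'(x)$. Summing over the cubes gives

$$
\mathcal N_r\lesssim r^{1-d}(L^{-1}+\kappa/\sigma)\lesssim r^{1-d}(h^{-1}+\kappa r/\Delta).\qquad∎
$$

## E Proof of Theorem 4: Lower Bound

### E.1 Construction of problem instances

Choose $h$ with $1/h$ an integer, a number $\eta\in(0,h/4]$, and an integer $m\ge1$ such that

$$
m\le(h/(4\eta))^{d-1},\qquad 24mh\le1 .
$$

**Contexts.** Let $\chi$ range over the centers of the grid cubes of side $h$ in $\mathcal X$. Fix points $y_1,\dots,y_m\in[-h/4,h/4]^{d-1}$ that are $\eta$-separated in sup norm. Call $\chi+(0,y_j)$ an *anchor* and $\chi+(\eta,y_j)$ a *site*.

Put $w_0=h^d/(2m)$. The law $Q$ gives mass $w_0$ to every anchor and site. The law $P$ gives mass $\eta^\alpha w_0$ to each site and $(2-\eta^\alpha)w_0$ to each anchor. In particular, $P=Q$ if $\alpha=0$.

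**Prices.** Let $t_{j,s}$, for $j\le m$ and $s=\pm1$, be the centers of $2m$ nonoverlapping intervals of length $h$ in $[5/12,1/2]$. At an anchor, the logged price is uniform on $[5/12,7/12]$. At a site with index $j$, it has density $\zeta$ on the two intervals $[t_{j,s}-\eta,t_{j,s}+\eta]$, and its remaining mass is uniform on $[1/2,7/12]$.

**Rewards.** Fix a smooth $\phi$ with values in $[0,1]$, supported in $(-1/2,1/2)^{d+1}$ and equal to one on $[-1/4,1/4]^{d+1}$. For signs $\xi=(\xi_{\chi j})$, let the reward be Bernoulli with mean

$$
f_\xi(x,t)=\frac12+c_0h^{\beta-1}\sum_{\chi,j,s}s\,\xi_{\chi j}\,(x_1-\chi_1)\,\phi\Big(\frac{x-\chi}h,\frac{t-t_{j,s}}h\Big).
$$

The summands have disjoint supports, and each is a fixed smooth function rescaled to width $h$ and height $c_0h^\beta$. For small $c_0$, we have $\|f_\xi\|_\beta\le1$ and $f_\xi\in[1/4,3/4]$.

At anchors, $f_\xi\equiv1/2$. At site $(\chi,j)$, the price $t_{j,\xi_{\chi j}}$ is optimal and has value $1/2+\Delta$, where

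$$
\Delta=c_0\eta h^{\beta-1}.
$$

**Verification of Assumptions 3 and 4.** Use this price as $t^\dagger$ at sites, and $t^\dagger=1/2$ at anchors. Consider a ball $B$ of radius $r$ centered at a support point.

If its center is a site and $r<\eta$, it contains no other support point. Both assumptions then hold by construction.

Otherwise, each line in the first coordinate direction through a support point of $B$ contains some number $L\ge1$ of anchors in $B$ and at most $L+1$ sites in $B$. Hence $P(B)\ge Q(B)/3$, which gives Assumption 3. Anchors also carry at least a third of $P(B)$. For $r\le1/6$, their logged price is within $r$ of $t^\dagger$ with probability at least $6r$. For $r\ge1/6$, every logged price is within $r$ of $t^\dagger$. This gives Assumption 4.

**Choice of parameters.** A sign $\xi_{\chi j}$ affects the data only on a set of $\mu$-mass

$$
p=2\zeta\eta^ah^d/m,
$$

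where the mean reward is $1/2\pm\Delta$. The following choices are admissible.

| Choice | Order of $\Delta$ | Order of $p/\zeta$ |
|---|---|---|
| $m=1$, $\eta=h/4$ | $h^\beta$ | $\Delta^{D/\beta}$ |
| $m=\lfloor1/(24h)\rfloor$, $\eta=h^{d/(d-1)}/4$, for $d\ge2$ | $h^{\beta+1/(d-1)}$ | $\Delta^{(dD-1)/((d-1)\beta+1)}$ |
| $m=1$, $h=1/24$ | $\eta$ | $\Delta^{\alpha+1}$ |

For $d=1$, the second and third exponents coincide. Use a row attaining $\gamma$, and choose its free parameter so that $\Delta\asymp\rho/\ell$. One of the two terms in (1) is at least $\rho/2$, and $\gamma\ge1$. Hence

$$
n\Delta^2\min(p,p^2\psi)\lesssim\ell^{-3}. \tag{22}
$$

### E.2 Bounding the likelihood ratios

Fix $\xi$, and let $\xi'$ differ from it in one sign. Given earlier reports, let $v$ and $v'$ be the densities of the next report under the two instances, and put $U=v'/v-1$.

The likelihood ratio of a raw record is $1+O(\Delta)$, and it equals one outside a set of mass $p$. Since $U+1$ is its conditional expectation given the report,

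$$
\mathbb EU=0,\qquad |U|\lesssim\Delta,\qquad \mathbb EU^2\lesssim p\Delta^2 .
$$

For finite $\varepsilon$, write $v'-v=2p\Delta(v_+-v_-)$. Here $v_\pm$ are the report densities under the normalized positive and negative parts of the difference of the raw laws. Privacy gives

$$
|v_+-v_-|\le(1-e^{-\varepsilon})\max(v_+,v_-)\le(e^\varepsilon-1)v .
$$

Thus $\int(v_+-v_-)^2/v\le2\psi$, and $\mathbb EU^2\le8p^2\Delta^2\psi$.

For $\lambda=\pm\ell^{3/2}$ the product $|\lambda|\Delta$ is small, so $\mathbb E(1+U)^\lambda\le\exp(C\lambda^2\mathbb EU^2)$. Let $L_{\chi j}$ be the log likelihood ratio of the whole transcript when $\xi_{\chi j}$ is flipped. Iterated conditioning and (22) give $\mathbb Ee^{\lambda L_{\chi j}}\lesssim1$. Therefore

$$
\Pr\Big(\max_{j\le m}|L_{\chi j}|>1\Big)\le Cm\,e^{-\ell^{3/2}}\le\tfrac12 \tag{23}
$$

for small $\rho$, since $m\lesssim1/\Delta$.

### E.3 Conclusion

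Draw $\xi$ uniformly, and let $\mathbf V$ be the transcript. Given $\mathbf V$ and all other signs, the mean of $\xi_{\chi j}$ has absolute value $\tanh(|L_{\chi j}|/2)$. Jensen's inequality and (23) give

$$
\mathbb E\max_j\big|\mathbb E[\xi_{\chi j}\mid\mathbf V]\big|\le\mathbb E\max_j\tanh(|L_{\chi j}|/2)\le\tfrac34 .
$$

At a site in cube $\chi$, every price has posterior mean reward at most

$$
\tfrac12+\Delta\max_j|\mathbb E[\xi_{\chi j}\mid\mathbf V]|,
$$

while the optimal reward is $1/2+\Delta$. Any policy therefore loses at least $\Delta/4$ there in expectation. Sites carry half the mass of $Q$, so some $\xi$ has

$$
V(\pi^*)-V(\hat\pi)\ge\Delta/8\gtrsim\rho/\ell .
$$

The laws $P$ and $Q$ and the logging policy do not depend on $\xi$, so the bound holds when they are known. ∎
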